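# Direct Generation of On-Policy Data Compounds Error: The Exact Factor and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline-to-online methods such as EDIS (Liu et al., 2024) generate on-policy samples directly, aiming to avoid both the distribution shift of replay and the compounding error of rollouts. We determine how accurate any generator can be, in total variation and in the worst case over finite MDPs. The learner has $N$ independent offline transitions with concentrability $C\ge2$, and $n$ online steps. It also has a base model of the offline state–action law with error $\beta$, and $M\ge 2$ candidate state distributions, one of them within $\eta$ of the target. For horizon $H=1/(1-\gamma)\ge2$, the minimax error is, up to universal constants,

$$\min\Big\{1,\ \ \eta+\sqrt{\tfrac{H\log M}{n}},\ \ H(\eta+C\beta)+\sqrt{\tfrac{HC\log M}{N}}\Big\}.$$

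With an exact base model and a fixed online budget, the optimal coefficient of $\eta$ is exactly $2H$. For learners that must return a candidate and succeed with probability $2/3$, it is exactly $4H-1$. These are the off-policy counterparts of the factors 2 and 3 in density estimation. The factor $2H$ and the offline rate are attained by rolling out a learned transition model. We make no claim of computational efficiency.

## 1. Introduction

An agent that is fine-tuned online needs samples from the state distribution of its current policy. Replayed offline data has the wrong distribution, and rollouts in a learned model accumulate error over the horizon. Liu et al. (2024) propose a third route, EDIS. It fits a diffusion model to the data and tilts that model with learned energies, so that on-policy samples are drawn in one shot.

Their suboptimality bound for EDIS contains the term $H^2\epsilon_d$, where $\epsilon_d$ is the error of the generated state distribution (their Thm. 4.4). Their bound for rollouts contains $H^3$ times the one-step model error (their Thm. 4.5). They argue that $\epsilon_d=O(1/\sqrt{n+N})$, and conclude that direct generation saves both a horizon factor and the concentrability coefficient. The comparison therefore depends on one question:

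*How small can $\epsilon_d$ be when most of the data is off-policy?*

We answer it for finite candidate classes and independent offline transitions, with no restriction on the algorithm.

First, the horizon factor reappears inside $\epsilon_d$. Suppose the best candidate has error $\eta\ll1/H$ and that $n\ll\log M/(H\eta^2)$. Then every generator has worst-case error at least $(2-o(1))H\eta$. This holds for every $N$, even with an exact base model and a transition model of error $O(\eta)$.

Second, the constant 2 is optimal. We give a rollout method, **C**andidate-**A**nchored **RO**llouts (CARO), that attains it together with the optimal statistical term.

Third, we find the minimax rate in all parameters at once, with no logarithmic gap. It is the better of the purely online and purely offline rates. We also show that recording whole offline trajectories can lower the amplification by at most a factor $O(\log N)$, for constant concentrability and no online data.

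## 2. Preliminaries

### 2.1 Markov Decision Process

The state and action spaces $\mathcal S,\mathcal A$ are finite. The transition kernel is $T$, the initial law is $\rho$, and the target policy is $\pi$. Throughout, $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. The normalized occupancy $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=\cdot)$ satisfies

$$d^\pi=(1-\gamma)\rho+\gamma\sum_{s,a}\nu^\pi(s,a)T(\cdot|s,a),\qquad \nu^\pi(s,a)=d^\pi(s)\pi(a|s).\tag{1}$$

We write $m(f)=\sum_z m(z)f(z)$ and $\|u\|_+=\sum_z\max\{u(z),0\}$. For probability vectors, $\mathrm{TV}(m,m')=\|m-m'\|_+$ and $\mathrm{Hel}(m,m')=\|\sqrt m-\sqrt{m'}\|_2$. We set $1/0=\infty$.

### 2.2 The Generation Problem

The learner knows $\mathcal S,\mathcal A,\gamma,\rho,\pi$, a base model $p\in\Delta(\mathcal S\times\mathcal A)$, and candidates $d_1,\dots,d_M\in\Delta(\mathcal S)$, where $M\ge2$. In EDIS, $p$ corresponds to the diffusion model, and $d_i(s)\propto p(s)e^{-\mathcal E_i(s)}$ to its tilt by the $i$-th state energy.

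The kernel $T$ and the offline law $\mu$ are unknown. For known $C,\beta,\eta$, they satisfy

$$\nu^\pi\le C\mu,\qquad \mathrm{TV}(p,\mu)\le\beta,\qquad \min_i\mathrm{TV}(d_i,d^\pi)\le\eta.\tag{2}$$

The learner receives $N$ independent triples from $m^\star(s,a,s')=\mu(s,a)T(s'|s,a)$. It then has $n$ online rounds. In each round it either restarts from $\rho$ or plays an action of its choice, and it observes the new state. The first round is a restart. Finally it outputs any $\hat d\in\Delta(\mathcal S)$. It is *proper* if $\hat d$ is always a candidate.

**Definition 2.1 (Minimax generation error).**

$$\mathfrak R=\sup_{\mathcal S,\mathcal A,\rho,\pi,p,(d_i)}\ \inf_{\text{learner}}\ \sup_{(T,\mu)\text{ obeying (2)}}\mathbb E\,\mathrm{TV}(\hat d,d^\pi).$$

Liu et al. leave the norm in $\epsilon_d$ unspecified. We use total variation, which is the distance in the lemma of Janner et al. (2019) behind their rollout bound.

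## 3. CARO: Candidate-Anchored Rollouts

CARO uses the candidates as constraints on the dynamics. It learns a transition model that nearly meets the constraint of the best candidate, without identifying that candidate.

### 3.1 From Candidates to Convex Constraints

Let $\nu_i(s,a)=d_i(s)\pi(a|s)$ and $w_i=\min\{\nu_i/p,C\}$, with $w_i=C$ where $p=0$. For a law $m$ on triples, let $m_{SA}$ be its state–action marginal, and define

$$F_i(m)=(1-\gamma)\rho+\gamma\sum_{s,a}w_i(s,a)\,m(s,a,\cdot).$$

With $r=(1+\gamma)\eta+C\beta$, the set

$$K_i=\{m:\ \mathrm{TV}(m_{SA},p)\le\beta,\ \ \|d_i-F_i(m)\|_+\le r\}$$

is compact and convex.

**Theorem 3.1.** *Assume (2).*

*(a) If $\mathrm{TV}(d_i,d^\pi)\le\eta$, then $m^\star\in K_i$.*

*(b) Let $\hat m$ be any law on triples, let $\hat T$ be its conditional law of $s'$ given $(s,a)$, and let $\hat d$ be the occupancy of $\pi$ under $\hat T$. For every $m\in K_i$,*

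$$\mathrm{TV}(\hat d,d_i)\le(2H-1)\eta+2HC\beta+3\sqrt{HC}\,\mathrm{Hel}(m,\hat m).$$

Approximation error is multiplied by $H$, but estimation error only by $\sqrt H$. No coverage of $\hat d$ or of the candidates is required.

### 3.2 Learning the Model and Sampling

We use a batch form of the robust universal estimator of Appel and Kosoy (2025). Appx. A.2 gives a short proof of this form.

**Theorem 3.2 (after Thm. 2 of Appel and Kosoy, 2025).** *Let $K_1,\dots,K_M$ be compact convex sets of laws on a finite set, and let $N\ge1$. There is an estimator $\hat m$ with the following property. If $N$ independent samples are drawn from a law in $K_i$, then $\min_{m\in K_i}\mathrm{Hel}(m,\hat m)$ has mean at most $\frac53\sqrt{\log M/N}$, and is at most $\frac53\sqrt{\log(M/\delta)/N}$ with probability at least $1-\delta$.*

CARO applies this estimator to the sets of Sec. 3.1. To generate a state, it runs $\pi$ in $\hat T$ from $\rho$ and stops at each visited state with probability $1-\gamma$. Its proper variant returns the candidate nearest to $\hat d$ in total variation.

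## 4. Theoretical Analysis

We begin with the lower bound. Put $G=\lfloor\log_2M\rfloor$. All proofs are in Appx. A.

**Theorem 4.1.** *Let $C\ge2$, $\beta=0$ and $0<\varepsilon\le1/16$. Suppose that*

$$0<H\eta\le\frac{\varepsilon^{3/2}}{24}\min\Big\{1,\sqrt{HG/n}\Big\}.$$

*Then, for every $N$,*

$$\mathfrak R\ge(1-8\varepsilon)\,2H\eta.$$

*If $M=2$, every proper learner has, on some instance, error at least $(1-8\varepsilon)(4H-1)\eta$ with probability at least $2/5$. Both claims remain true if the learner is also given a kernel $\widetilde T$ with $\mathbb E_{\nu^\pi}\mathrm{TV}(\widetilde T(\cdot|s,a),T(\cdot|s,a))\le24\eta$.*

The hard instances consist of pairs of regions that exchange mass slowly. A few states in each region are *doors* to the other, and a door looks like any other state until it is used. The target policy visits doors at a slightly different frequency from the offline data. This costs the best candidate only $\eta$, but it shifts order $\eta$ of mass between the regions at every step. Independent transitions cannot reveal the shift, because in a large state space no state is seen twice.

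On these instances, both the best candidate and the supplied transition model have error $O(\eta)$. Yet the term $H^2\epsilon_d$ in the EDIS bound is at least of order $H^3\eta$, the order of the rollout bound.

The next theorem shows that both constants are optimal.

**Theorem 4.2.** *Under (2), for $N\ge1$ and with no online data, CARO satisfies*

$$\mathrm{TV}(\hat d,d^\pi)\le2H(\eta+C\beta)+5\sqrt{\frac{HC\log(M/\delta)}{N}}$$

*with probability at least $1-\delta$. On the same event, its proper variant has error at most*

$$(4H-1)\eta+4HC\beta+10\sqrt{\frac{HC\log(M/\delta)}{N}}.$$

*Both bounds hold in expectation with $\log M$ in place of $\log(M/\delta)$.*

Fix $n$ and $C\ge2$, and let $\beta=0$. Consider guarantees of the form $A\eta+o_N(1)$ that hold for all $\eta$, uniformly over instances. By Thms. 4.1 and 4.2, the least possible $A$ is

$$\frac{2}{1-\gamma}\ \text{ for general learners},\qquad \frac{3+\gamma}{1-\gamma}\ \text{ for proper learners}.$$

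The first is for expected error and the second for confidence $2/3$. Formally setting $\gamma=0$ gives the factors 2 and 3 of Bousquet, Kane and Moran (2019).

The factor $2H$ does not need knowledge of $\eta$. One can include the sets $K_i$ for every $\eta\in\{j/(NH):0\le j\le N\}$. This replaces $M$ by $M(N+1)$ in the first bound and adds $2/N$ to it. For $\eta>1/H$ that bound is trivial.

We now let all parameters vary.

**Theorem 4.3.** *For all $H,C,M\ge2$, all $n,N\ge0$ and all $\eta,\beta\in[0,1]$,*

$$\mathfrak R\asymp\min\Big\{1,\ \ \eta+\sqrt{\frac{H\log M}{n}},\ \ H(\eta+C\beta)+\sqrt{\frac{HC\log M}{N}}\Big\},$$

*with universal constants.*

This has three consequences.

- **Concentrability remains.** Even for $\eta=\beta=0$, the rate is $\min\{1,\sqrt{H\log M/(n+N/C)}\}$. The replay bound of Liu et al. (their Thm. 4.3) has the same effective sample size, since their $\widetilde{C_d}/(n+N)$ equals $1/(n+N/C_d)$. Our instances for this theorem have one action, so state and state–action concentrability agree on them.
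- **Base-model error also compounds.** It enters the offline rate as $HC\beta$, even when one candidate is exact.
- **Only online data removes compounding.** Whenever the minimax error is much smaller than $\min\{1,H\eta\}$, a learner that ignores the offline transitions is already rate-optimal.

EDIS trains on individual transitions, but offline datasets often contain trajectories. The last theorem limits how much these can help.

**Theorem 4.4.** *Let the offline data instead be trajectories of a known behavior policy, started from $\rho$, with fixed lengths totalling $N\ge1$ transitions. Let $\mu$ be that policy's state–action occupancy. Suppose that $D=\lceil\log_{3/2}(2N)\rceil\le H$, $\eta\le1/H$, $C\ge17$, $M=2$, $\beta=0$ and $n=0$. Then the minimax error is at least $H\eta/(96D)$.*

We do not prove a matching upper bound for trajectories.

## 5. Related Work

**Occupancy estimation.** The closest results are upper bounds for misspecified occupancy ratios. For bounded convex log-ratio classes, van der Laan and Kallus (2026) obtain a KL approximation factor $C_{\rm app}/(1-\gamma)$. For finite classes, van der Laan, Syrgkanis and Kallus (2026) obtain a root-KL factor $4\sqrt2\Lambda_w/(1-\sqrt\gamma)+2/3$. Here $C_{\rm app}$ and $\Lambda_w$ are problem-dependent constants. Those methods are practical, and they take ratios rather than a base model as input. Their losses differ from ours, so the bounds are not directly comparable. We know of no earlier optimal constant for occupancy estimation, nor of a minimax rate covering misspecification and online data. Janner, Mordatch and Levine (2020) discuss how direct occupancy models move compounding error from test time to training time.

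**Optimal approximation factors.** With samples from the target itself, the optimal factors are 2 and 3 (Bousquet, Kane and Moran, 2019). Kale, Shaeiri and Talwar (2026) attain the factor 2 with optimal sample size. From this line of work we take the idea of approaching the best candidate without identifying it. Amortila, Jiang and Szepesvári (2023) study optimal factors for linear value estimation at the population level. The constant $2/(1-\gamma)$ also arises there, in the sup norm under full support.

**Lower bounds in RL.** Hiding latent structure in a large state space follows Foster et al. (2022) and Jia et al. (2024). Our sampling lower bound is a standard slow-chain construction, as in Azar, Munos and Kappen (2013) and Li et al. (2022). The concave transform in Appx. A.1 plays the role of their total-variance argument. Xie et al. (2021) found an analogous "better of offline and online" law for tabular policy fine-tuning.

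## 6. Conclusion

In the worst case, generating on-policy states from independent offline transitions and few online steps multiplies approximation error by exactly $2/(1-\gamma)$. A rollout method attains this factor, so direct generation has no minimax advantage over rollouts in this regime.

Our results concern generation error. They are not lower bounds on policy suboptimality, and they do not dispute the empirical gains of EDIS. They also take the candidate class as given, so offline data may still help by supplying a better class.

## A. Proofs

### A.1 Proof of Thm. 3.1

**(a)** The marginal constraint holds by (2). By (1),

$$d_i-F_i(m^\star)=d_i-d^\pi+\gamma\sum_{s,a}(\nu^\pi-w_i\mu)(s,a)\,T(\cdot|s,a).$$

Where $w_i=C$, we have $\nu^\pi-w_i\mu\le0$. Elsewhere $w_ip=\nu_i$, so $\nu^\pi-w_i\mu=\nu^\pi-\nu_i+w_i(p-\mu)$. Hence $\|\nu^\pi-w_i\mu\|_+\le\eta+C\beta$. A Markov kernel does not increase $\|\cdot\|_+$, so

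$$\|d_i-F_i(m^\star)\|_+\le\eta+\gamma(\eta+C\beta)\le r.$$

**(b)** Write $h=\mathrm{Hel}(m,\hat m)$. Fix $B\subseteq\mathcal S$, and let $V,Q$ solve

$$V(s)=(1-\gamma)1_B(s)+\gamma\sum_a\pi(a|s)Q(s,a),\qquad Q(s,a)=\sum_{s'}\hat T(s'|s,a)V(s').$$

They take values in $[0,1]$, and $\rho(V)=\hat d(B)$.

For $\lambda\in(0,1]$, let $\phi(v)=v+\lambda v(1-v)$. This function is concave, maps $[0,1]$ to itself, and fixes 0 and 1. On $[0,1]$ it satisfies $0\le\phi'\le2$ and $\phi(v)\le v+\lambda/4$. Jensen's inequality, followed by $m\in K_i$, gives

$$(1-\gamma)d_i(B)+\gamma\nu_i(\phi(Q))\le d_i(\phi(V))\le r+(1-\gamma)\rho(\phi(V))+\gamma\, m\big(w_i\phi(V(s'))\big).\tag{3}$$

To bound the last term, put $e=V(s')-Q(s,a)$, $U=w_i\phi'(Q)e$ and $\Sigma=m(w_ie^2)$. Since $\phi$ is quadratic,

$$m\big(w_i\phi(V(s'))\big)=m_{SA}(w_i\phi(Q))+m(U)-\lambda\Sigma.$$

We have $\hat m(U)=0$, $|U|\le2C$ and $m(U^2)\le4C\Sigma$. Use the identity

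$$m-\hat m=2\sqrt m\,(\sqrt m-\sqrt{\hat m})-(\sqrt m-\sqrt{\hat m})^2$$

and Cauchy–Schwarz to obtain

$$m(U)\le4h\sqrt{C\Sigma}+2Ch^2\le\lambda\Sigma+6Ch^2/\lambda.$$

Also $m_{SA}(w_i\phi(Q))\le\nu_i(\phi(Q))+C\beta$, because $w_ip\le\nu_i$ and $\mathrm{TV}(m_{SA},p)\le\beta$. Substitute these bounds in (3) and cancel $\gamma\nu_i(\phi(Q))$:

$$d_i(B)-\hat d(B)\le H(r+C\beta)+\lambda/4+6HCh^2/\lambda.$$

Here $H(r+C\beta)=(2H-1)\eta+2HC\beta$. If $3h\sqrt{HC}\ge1$, the claim is trivial. Otherwise take $\lambda=3h\sqrt{HC}$, or let $\lambda\to0$ if $h=0$, and maximize over $B$. ∎

### A.2 Proof of Thm. 3.2

Discard empty sets. Assume first that all members of all sets are strictly positive. Write $\mathrm{Aff}(m,m')=\sum_z\sqrt{m(z)m'(z)}$, and start with weights $W_j=1/M$.

Before seeing the sample $z_t$, choose a law $m_t$ and laws $m_{t,j}\in K_j$ that jointly maximize $\sum_jW_j\mathrm{Aff}(m_t,m_{t,j})$. Then multiply each $W_j$ by $\sqrt{m_{t,j}(z_t)/m_t(z_t)}$. Output $\hat m=\frac1N\sum_tm_t$.

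By Cauchy–Schwarz, optimality of $m_t$ means that

$$\sqrt{m_t}=\frac1\Lambda\sum_jW_j\sqrt{m_{t,j}},\qquad \Lambda=\Big\|\sum_jW_j\sqrt{m_{t,j}}\Big\|_2\le\sum_jW_j.$$

Thus $m_t>0$, and the updated weights sum to $\Lambda$. So no weight ever exceeds 1. Setting $Y_t=\sqrt{m_t(z_t)/m_{t,i}(z_t)}$, we conclude that $\prod_tY_t\ge1/M$.

Let $A_t=\mathrm{Aff}(m_t,m_{t,i})$. First-order optimality of $m_{t,i}$, in the direction of the true law, gives $\mathbb E[Y_t\mid z_{<t}]\le A_t$. Hence $\mathbb E\prod_t(Y_t/A_t)\le1$, and therefore $\mathbb E\prod_tA_t^{-1}\le M$.

The average $\bar m=\frac1N\sum_tm_{t,i}$ lies in $K_i$. Joint convexity gives

$$\mathrm{Hel}^2(\bar m,\hat m)\le\frac2N\sum_t(1-A_t)\le\frac2N\log\prod_tA_t^{-1}.$$

Jensen's and Markov's inequalities now give the two claims with constant $\sqrt2$.

For general sets, replace each sample by a uniform point with probability $1/(100N)$, and mix each set with the uniform law in the same proportion. This moves each law by at most $\sqrt{1/(50N)}\le0.18\sqrt{\log M/N}$ in Hellinger distance. Since $\sqrt2+0.18<5/3$, the theorem follows. ∎

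### A.3 Two Lemmas for the Lower Bounds

A *latent family* is a finite family of instances obeying (2), indexed by $\sigma$, with states $(v,j)$. The label $v$ is *visible*. The label $j$ is *hidden* and lies in a finite abelian group $\Gamma$. The known objects ($\rho$, $\pi$, $p$ and the list of candidates) are common to the family and do not depend on $j$. Write $\bar d_\sigma$ for the occupancy in instance $\sigma$. A *blind* learner observes only actions and visible labels, and outputs a law on pairs $(v,j)$.

**Lemma A.1.** *If every blind learner has expected error at least $c$ on average over $\sigma$, then $\mathfrak R\ge c$. Lower bounds on the probability of returning a wrong candidate transfer in the same way, with arbitrarily small loss.*

*Proof.* Fix an integer $L$ and a key $\zeta\in\Gamma^L$. Whenever the latent process produces a state $(v,j)$, draw a fresh uniform $\ell\in[L]$ and display $(v,\ell,j+\zeta_\ell)$. Given the key, the displayed state determines $(v,j)$, so this defines an MDP. Call its occupancy $d_{\sigma,\zeta}$. The encoding preserves total variation and density ratios, hence (2). The encoded known objects do not depend on $\zeta$.

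Take a learner for the encoded problem. We may assume that it sees exactly $J$ states, where $J\le2N+n$. A blind learner simulates it by displaying $(v_t,\ell_t,q_t)$, with independent uniform $\ell_t\in[L]$ and $q_t\in\Gamma$, and by forwarding its actions. It then decodes the output $\hat d$ with an independent uniform key $\zeta'$.

The $\ell_t$ are distinct except with probability at most $J^2/L$. On that event, set $\zeta_{\ell_t}=q_t-j_t$, and set $\zeta=\zeta'$ elsewhere. Each $q_t-j_t$ is uniform and independent of the past and of $(v_t,j_t)$. So, conditionally on distinctness, the key and the run have the same joint law as in the real experiment with a uniform key.

The two keys differ in at most $J$ places, so $\mathrm{TV}(d_{\sigma,\zeta},d_{\sigma,\zeta'})\le J/L$. Decoding with $\zeta'$ sends $d_{\sigma,\zeta'}$ to $\bar d_\sigma$ and does not increase total variation. The blind learner's expected error therefore exceeds the key-averaged real error by at most $(J^2+J)/L$.

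For a proper learner, the blind learner returns the same index, whose law changes by at most $J^2/L$. Let $L\to\infty$. ∎

A *flip family* is a latent family of the following form.

- It has one action, $\sigma\in\{\pm1\}^G$ and $\Gamma=\mathbb Z_k$. We put $\alpha=1/k$.
- The visible labels are the pairs $(g,y)\in[G]\times\{\pm1\}$ and one extra label $\bot$. We put $x=\sigma_gy$.
- A step from $(g,y,j)$ keeps $g$ and may flip $y$. A state with $j=0$ is a *door* and always flips.
- A step from $\bot$ returns to $\bot$ with uniform $j$.
- The law $\rho$ is uniform on the states $(g,y,j)$. With $\kappa=2/C$, the base model is $p=\kappa\rho+(1-\kappa)\mathrm{Unif}(\{\bot\}\times\mathbb Z_k)$. The offline law has the same visible marginal as $p$.

**Lemma A.2.** *In a flip family, let $0<f\le1/3$ and $0\le\tau\le f/2$, and assume the following.*

*(i) Given the visible past, each observed step flips either with a probability that does not depend on $\sigma$, or with probability $f-\tau x$. The visible past determines which case applies. The expected number of steps of the second kind is at most $n'$.*

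*(ii) There are functions $\psi_g$, bounded by 1 in absolute value and supported on the states with first label $g$, such that $\bar d_\sigma(\psi_g)=\sigma_g\Delta/G$ for some $\Delta\ge0$.*

*Put $\xi=\sqrt{8n'\tau^2/(fG)}$. Then every blind learner has average error at least $(1-\xi)\Delta/2$. If $G=1$, it guesses $\sigma$ wrongly with average probability at least $(1-\xi)/2$.*

*Proof.* This is Assouad's argument. Let $P_\sigma$ be the law of the visible transcript, and let $\sigma^g$ be $\sigma$ with coordinate $g$ negated.

The KL divergence between $\mathrm{Ber}(f-\tau)$ and $\mathrm{Ber}(f+\tau)$, in either order, is at most $(2\tau)^2/(f/4)$. The chain rule gives $\sum_g\mathrm{KL}(P_\sigma\|P_{\sigma^g})\le16n'\tau^2/f$. By Pinsker's and Jensen's inequalities, $\frac1G\sum_g\mathrm{TV}(P_\sigma,P_{\sigma^g})\le\xi$. This proves the second claim.

For the first claim, any output $\tilde d$ satisfies

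$$\mathrm{TV}(\tilde d,\bar d_\sigma)\ge\frac12\sum_g\big|\tilde d(\psi_g)-\sigma_g\Delta/G\big|.$$

The expectations of the $g$-th absolute value in instances $\sigma$ and $\sigma^g$ sum to at least $(2\Delta/G)(1-\mathrm{TV}(P_\sigma,P_{\sigma^g}))$. Average over $\sigma$. ∎

### A.4 Proof of Thm. 4.1

**Construction.** Set

$$\eta_0=(1-\varepsilon)\eta,\qquad b=\varepsilon/H,\qquad k=\lfloor\gamma/(4\eta_0)\rfloor,\qquad\theta=2k\eta_0/\gamma.$$

Then $\theta\le1/2$, $\gamma\alpha\theta=2\eta_0$, and $\alpha\le16\eta\le\varepsilon/H$.

Consider the flip family with $\mu=p$ in which non-doors flip with probability $b$. After a step to $(g,y')$, the new hidden label is 0 with probability $\alpha(1-\theta\sigma_gy')$. Otherwise it is uniform on the nonzero labels. Define

$$f=b+(1-b)\alpha\in[\varepsilon/H,\,2\varepsilon/H],\qquad\tau=(1-b)\alpha\theta\le\min\{f/2,\,4\eta\}.$$

The hidden label is uniform at the start of an offline transition and just after a restart. Such steps flip with probability $f$. Every other online step flips with probability $f-\tau x$ given the visible past. So (i) holds with $n'=n$, and the hypothesis on $\eta$ gives

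$$\xi\le\sqrt{128\,nH\eta^2/(\varepsilon G)}\le\varepsilon.$$

**Occupancy.** Under $\bar d_\sigma$ the label $g$ is uniform. Condition on it, and let $u=\mathbb E[x]$ and $u_0=\mathbb E[x1\{j=0\}]$.

The states with sign $x$ have mass $(1+xu)/2$, of which $(\gamma+xu)/2$ comes from times $t\ge1$. Their doors and non-doors therefore have respective masses

$$\alpha\frac{1+xu}2-x\eta_0-\frac{\eta_0u}\gamma,\qquad(1-\alpha)\frac{1+xu}2+x\eta_0+\frac{\eta_0u}\gamma,\tag{4}$$

and the non-door mass is spread uniformly. In particular $u_0=\alpha u-2\eta_0$.

By (1), $u=\gamma[(1-2b)u-2(1-b)u_0]$. Solving gives

$$u=\frac{4\gamma(1-b)\eta_0}{1-\gamma+2\gamma f},\qquad\text{so}\qquad(1-5\varepsilon)\,4\gamma H\eta_0\le u\le4\gamma H\eta_0.$$

**Conditions (2).** Coverage holds because $\bar d_\sigma\le(1+u)(1+\theta)\rho\le2\rho\le C\mu$.

For each $\sigma$, let the candidate $d_\sigma$ have uniform $g$ and uniform $j$, and give the sign $x$ conditional mass $(1+xu)/2+x\eta_0$. There are $2^G\le M$ candidates, and repetitions can fill the list. Subtracting the candidate's masses from (4) leaves $-x\eta_0(1+\alpha)-\eta_0u/\gamma$ on doors and $x\eta_0\alpha+\eta_0u/\gamma$ on non-doors. Hence

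$$\mathrm{TV}(d_\sigma,\bar d_\sigma)\le\eta_0(1+2\alpha+2u/\gamma)\le\eta_0(1+24H\eta)\le\eta.$$

**General learners.** On states with first label $g$, let $\psi_g$ equal $y$ at non-doors and $-y$ at doors. Since $\gamma H+1=H$, condition (ii) holds with

$$\Delta=u-2u_0=(1-2\alpha)u+4\eta_0\ge(1-7\varepsilon)\,4H\eta.$$

Lemmas A.1 and A.2 give $\mathfrak R\ge(1-\varepsilon)\Delta/2\ge(1-8\varepsilon)2H\eta$.

**Proper learners.** For $M=2$, the wrong candidate is returned with probability at least $(1-\varepsilon)/2$, up to the arbitrarily small loss in Lemma A.1. This exceeds $2/5$. Since $d_{-\sigma}(\psi_1)=-\sigma(1-2\alpha)(u+2\eta_0)$,

$$\mathrm{TV}(d_{-\sigma},\bar d_\sigma)\ge\tfrac12\big[\Delta+(1-2\alpha)(u+2\eta_0)\big]=\Delta-(1+2\alpha)\eta_0\ge\Delta-\eta.$$

As $H\ge2$, this is at least $(1-8\varepsilon)(4H-1)\eta$.

**The supplied kernel.** Let $\widetilde T$ keep $g$, flip with probability $b$, and draw $j$ uniformly. Let it be exact on $\bot$. It depends on neither $\sigma$ nor the key, so it gives the learner no information. Its error at a non-door is $\alpha\theta$, and by (4) the doors have total mass at most $\alpha$. Its mean error is thus at most $\alpha(1+\theta)\le24\eta$. ∎

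### A.5 Proof of Thm. 4.2

Choose $i$ with $\mathrm{TV}(d_i,d^\pi)\le\eta$. Thms. 3.1 and 3.2 give

$$\mathrm{TV}(\hat d,d_i)\le(2H-1)\eta+2HC\beta+5\sqrt{HC\log(M/\delta)/N}$$

with probability at least $1-\delta$, and the corresponding bound in expectation. CARO's error is at most $\mathrm{TV}(\hat d,d_i)+\eta$. The candidate nearest to $\hat d$ has error at most $2\,\mathrm{TV}(\hat d,d_i)+\eta$. ∎

### A.6 Proof of Thm. 4.3

**Upper bound.** The first term is trivial, and the third is Thm. 4.2.

For the second, follow $\pi$ online. At each observed state, with probability $1/H$, record the state and restart. If this ran forever, the records would be independent draws from $d^\pi$. The first $n$ rounds yield $\mathrm{Bin}(n,1/H)$ of them. By Chebyshev's inequality, they yield fewer than $n_0=\lceil n/(2H)\rceil$ with probability at most $\min\{1,4H/n\}\le2\sqrt{H/n}$.

From $n_0$ independent samples, the minimum-distance estimate over $M$ candidates has expected error at most $3\eta+O(\sqrt{\log M/n_0})$ (Devroye and Lugosi, 2001, Ch. 6). Apply it to the first $n_0$ records when they are available, and output any candidate otherwise.

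**Lower bound.** Put $R_0=\min\{1,\sqrt{HG/n}\}$. Since $G\asymp\log M$, it suffices to bound $\mathfrak R$ below by a constant times each of

$$\eta,\qquad\min\{R_0,H\eta\},\qquad\min\{R_0,\sqrt{HCG/N}\},\qquad\min\{R_0,HC\beta\}.$$

Note that $\mathfrak R$ is nondecreasing in $\eta$ and in $\beta$.

*First quantity.* Use one action, one visible label and $\Gamma=\mathbb Z_2$. Let $\rho$, $\mu$, $p$ and all candidates be uniform. Each step draws $j=0$ with probability $(1+\sigma\eta)/2$, where $\sigma=\pm1$. Then (2) holds, the two occupancies are $\gamma\eta$ apart, and a blind learner sees nothing. Lemma A.1 gives $\mathfrak R\ge\eta/4$.

*Second quantity.* Apply Thm. 4.1 with $\varepsilon=1/16$, first decreasing $\eta$ if its hypothesis fails.

*Third quantity.* Let $f=1/(4H)$, $\tau\le f/3$ and $k=\lceil8H\rceil$. Use the flip family with $\mu=p$ in which new hidden labels are uniform and non-doors flip with probability $b_x$, where

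$$\alpha+(1-\alpha)b_x=f-\tau x.$$

Since $\alpha\le f/2$, we have $0\le b_x\le f-\tau x$. By (1),

$$u=\mathbb E[x]=\frac{2\gamma\tau}{1-\gamma+2\gamma f}\in\Big[\tfrac23H\tau,\ 2H\tau\Big].$$

The occupancies are uniform in $j$, so we take them as the candidates, with zero approximation error. Coverage holds because $\bar d_\sigma\le\frac54\rho$.

Lemma A.2 applies with $\psi_g=y$, $\Delta=u$ and $n'=n+2N/C$. Choose $H\tau=\frac1{12}\min\{1,\sqrt{HG/n'}\}$. Then $\xi\le1/2$, so

$$\mathfrak R\ge H\tau/6\ge\tfrac1{144}\min\{R_0,\sqrt{HCG/N}\}.$$

*Fourth quantity.* Keep the form of these dynamics and candidates, now with $H\tau=\frac1{12}\min\{R_0,HC\beta\}$. Change only the offline law. Given $(g,y)$, let it choose the door with probability $o_x$ and a uniform non-door otherwise, where

$$o_x+(1-o_x)b_x=f+\tau.$$

Then $o_{-1}=\alpha$, $0\le o_1-\alpha=2\tau/(1-b_1)\le3\tau$, and $o_x\le f+\tau\le1/6$. It follows that

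$$\mathrm{TV}(p,\mu)\le\tfrac32\kappa\tau=3\tau/C\le\beta,\qquad C\mu\ge\tfrac53\rho\ge\bar d_\sigma.$$

Offline steps now flip with probability $f+\tau$ for every $\sigma$. So Lemma A.2 applies with $n'=n$. Again $\xi\le1/2$, and $\mathfrak R\ge H\tau/6$. ∎

### A.7 Proof of Thm. 4.4

**Construction.** Let $k=\lceil2H\rceil$, $\alpha=1/k$, $\theta=H\eta/D\le1/D$ and $\sigma=\pm1$. The visible label is $y=\pm1$. The hidden label is a queue $(j_1,\dots,j_D)\in\mathbb Z_k^D$. The initial law is uniform.

Each step sets $y'=1$ if $j_1=1$, sets $y'=-1$ if $j_1=-1$, and keeps $y$ otherwise. There are three actions.

- Action 0 redraws the whole queue uniformly.
- Action $a=\pm1$ removes $j_1$ and appends a *tilted* symbol. This symbol is $1$ with probability $\alpha(1+a\sigma\theta)$, is $-1$ with probability $\alpha(1-a\sigma\theta)$, and takes each other value with probability $\alpha$.

The target policy always plays $+1$, and the behavior policy is uniform. Under the behavior policy the two tilts cancel, so the uniform law is stationary. Thus $\mu=p$ is uniform.

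**Conditions (2).** Under $\pi$, at each time, the queue is independent of $y$ and has independent entries. Each entry is uniform or tilted. Hence $\nu^\pi/\mu\le3\cdot2(1+\theta)^D\le17$.

Let $d_\sigma$ have the true marginal of $y$ and an independent uniform queue. A tilted symbol is at distance $\alpha\theta$ from uniform, so $\mathrm{TV}(d_\sigma,\bar d_\sigma)\le D\alpha\theta\le\eta$.

**Separation.** Under $\pi$, the head of the queue is tilted exactly at times $t\ge D$. So $u=\bar d_\sigma(\sigma y)$ satisfies $u=\gamma[(1-2\alpha)u+2\alpha\theta\gamma^D]$. Since $\frac1{3H}\le\alpha\le\frac1{2H}$ and $\gamma^{D+1}\ge\gamma^{H+1}\ge1/8$,

$$u=\frac{2\alpha\theta\gamma^{D+1}}{1-\gamma+2\gamma\alpha}\ge\frac\theta{24}.$$

**Indistinguishability.** Couple the two offline experiments so that they share initial states, actions and uniform redraws. A tilted symbol reaches the head only after $D$ consecutive nonzero actions. Such a run occurs somewhere in the data with probability at most $N(2/3)^D\le1/2$. Otherwise the visible transcripts agree.

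The two occupancies are at least $u$ apart, so every blind learner has average error at least $u/4$. The proof of Lemma A.1 applies unchanged to trajectories, and gives minimax error at least $\theta/96=H\eta/(96D)$. ∎
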